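\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{bm}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Err}{\textnormal{\texttt{E}}}
\newcommand{\hnml}{h_{\textnormal{NML},\bm\phi}}
\newcommand{\hmap}{h_{\textnormal{MAP}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Optimism, excess mass, and leakage:\\
A short proof of the error bound\\ for NML classification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A universal code can be used as a classifier by predicting the label with the shortest description. For \textit{normalised maximum likelihood} (NML) codes, Rosas, Mediano and Gastpar proved that the error probability of this classifier exceeds the optimum by at most $e^{\Delta+\mathcal{L}}-1$, where $\Delta$ measures misspecification and $\mathcal{L}$ is a \textit{maximal leakage}. We prove their theorem in full generality with a single chain of two inequalities and no lemmas. The idea is to leave the maximised likelihood unnormalised: once multiplied by $e^\Delta$ it lies above the true distribution, and the bound is exactly its excess mass. Their PAC learning theorem follows in the same way, using only continuity of the model.
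\end{abstract}

\section{Introduction}

A good code assigns high probability to the outcomes that occur, so guarantees for compression can often be converted into guarantees for prediction. Among universal codes, the \emph{normalised maximum likelihood} (NML) code of Shtar'kov~\cite{shtarkov} is a natural candidate for such a conversion, since it is minimax optimal at every sample size. The logarithm of its normalising constant serves as a measure of model complexity in the work of Rissanen~\cite{rissanen}, and reappears in data privacy as \emph{maximal leakage}~\cite{issa}.

Fogel and Feder~\cite{fogel} studied NML predictors for supervised learning under logarithmic loss. Rosas, Mediano and Gastpar~\cite{rmg} then considered the probability of misclassification. Their main result~\cite[Theorem~1]{rmg} uses maximal leakage to bound the gap between an NML classifier and the optimal one, and from it they derive a probably approximately correct (PAC) guarantee~\cite[Theorem~2]{rmg}. The proof of the bound, which is the only earlier one we know of, passes through coding redundancy. It combines a lemma converting redundancy into classification error, a triangle inequality for redundancies, and the value of the worst-case regret of NML. The PAC guarantee further relies on Pinsker's inequality, a Taylor expansion of the Kullback--Leibler divergence, and the spectrum of the Fisher matrix.

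A separate line of work studies \emph{optimistic} decisions, which select the action whose best plausible reward is largest. These appear as the $\Gamma$-maximax criterion in imprecise probability~\cite{troffaes} and as upper confidence bound algorithms for bandits~\cite{auer}. The bandit analysis starts from a standard observation: an action that maximises an upper bound on the reward loses no more than the slack of the bound at that action (see Refs.~\cite{russo,foster}). Closely related are the classical comparison inequalities for plug-in classifiers~\cite[Theorem~2.2]{dgl},~\cite[Sec.~5]{audibert}.

This paper shows that the passage through redundancy can be removed by viewing the NML classifier as an optimistic rule. The optimism step is borrowed from the literature above. Our contribution is to choose an upper bound whose total slack equals the right-hand side of the leakage bound, which gives a proof of a few lines (Theorem~\ref{thm:leak}). A second choice of upper bound gives the PAC guarantee (Theorem~\ref{thm:pac} and Corollary~\ref{cor:pac}). No result of Ref.~\cite{rmg}, or of the other cited works, is used in the proofs.

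Section~\ref{sec:prelim} recalls the definitions, Section~\ref{sec:main} proves both theorems in full, and Section~\ref{sec:conc} concludes. The Appendices prove two supplementary propositions on which the theorems do not depend.

\section{Preliminaries}\label{sec:prelim}

\subsection{Scenario}

We work in the setting of Ref.~\cite{rmg}. An observation $X\in\mathcal{X}$ has a label $Y\in\mathcal{Y}=\{c_1,\dots,c_K\}$ with conditional distribution $f(y|x)$. A hypothesis $h$ trained on a dataset $z^n\in\mathcal{Z}^n$, where $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}$, errs at $x$ with probability
\begin{equation*}
\Err(h;x,z^n)=1-f\big(h(x,z^n)\big|x\big).
\end{equation*}
The maximum-a-posteriori (MAP) rule picks a most probable label, so that $\Err(\hmap;x)=1-\max_y f(y|x)$.

\subsection{The NML hypothesis}

Let $\mathcal{P}=\{p_{\bm\theta}(y|x):\bm\theta\in\Theta\}$ be a family of conditional distributions, with $\Theta\subseteq\mathbb{R}^d$. A random parameter $\bm\phi$ whose law depends on $z^n$ selects a sub-model through its support $S\coloneqq\supp(\bm\phi|z^n)\subseteq\Theta$. Nothing else about $\bm\phi$ matters below, and $S$ may be any non-empty subset of $\Theta$. For given $x$ and $z^n$, the \emph{envelope} of the sub-model is
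\begin{equation}
m(y)\coloneqq\sup_{\bm\theta\in S}p_{\bm\theta}(y|x).
\end{equation}
The NML distribution is proportional to $m$, and the NML hypothesis $\hnml(x,z^n)$ returns a label that maximises $m$. Our bounds hold for every maximiser, and hence also under random tie-breaking.

\subsection{Leakage and misspecification}

The maximal leakage at $(x,z^n)$ and the misspecification of the sub-model are defined in Ref.~\cite{rmg} by
\begin{align}
\mathcal{L}(\bm\phi\to Y|x;z^n)&\coloneqq\ln\sum_{y\in\mathcal{Y}}m(y),\label{eq:L}\\
\Delta(f,S|x)&\coloneqq\inf_{\bm\theta\in S}\max_{y\in\mathcal{Y}}\ln\frac{f(y|x)}{p_{\bm\theta}(y|x)}.\label{eq:D}
\end{align}
As usual, labels with $f(y|x)=0$ are left out of the maximum, and a positive number divided by zero is $+\infty$. We abbreviate these quantities as $\mathcal{L}$ and $\Delta$, and note that $0\leq\mathcal{L}\leq\ln K$. When $x$ is fixed we regard $f$ and $p_{\bm\theta}$ as functions of $y$ alone, and compare them pointwise.

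\section{Bounding the error via optimism}\label{sec:main}

\subsection{The leakage bound}

We begin with the main theorem of Ref.~\cite{rmg}.

\begin{theorem}[{\cite[Theorem~1]{rmg}}]\label{thm:leak}
For every model $\mathcal{P}$, conditional distribution $f$ and data-dependent random parameter $\bm\phi$, and for all $x$ and $z^n$,
\begin{equation*}
\Err(\hnml;x,z^n)-\Err(\hmap;x)\leq e^{\Delta+\mathcal{L}}-1.
\end{equation*}
\end{theorem}

\begin{proof}
We may assume $\Delta<\infty$. By \eqref{eq:D}, for each $t>\Delta$ some $\bm\theta\in S$ satisfies $f\leq e^t p_{\bm\theta}\leq e^t m$. Hence $g\coloneqq e^\Delta m\geq f$. The label $b=\hnml(x,z^n)$ maximises $g$, so the difference of error probabilities is
\begin{align}
\max_y f(y)-f(b)&\leq g(b)-f(b)\label{eq:opt}\\
&\leq\sum_{y}\big(g(y)-f(y)\big)=e^{\Delta+\mathcal{L}}-1,\label{eq:mass}
\end{align}
where \eqref{eq:mass} holds because every summand is non-negative.
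\end{proof}

The two inequalities above are unnormalised counterparts of the two estimates inside the proof of \cite[Lemma~2]{rmg}. That lemma applies to a probability distribution, so the envelope must first be divided by $e^{\mathcal{L}}$. The redundancy of the resulting code is then split in two by a triangle inequality~\cite[Lemma~3]{rmg}, and $\mathcal{L}$ is recovered as the worst-case regret of NML. Rescaling does not change the decision, however, and working with $g$ makes all of these steps unnecessary.

The proof also explains the form of the bound. Since $g\geq f$, the equality in \eqref{eq:mass} says that
\begin{equation*}
e^{\Delta+\mathcal{L}}-1=\|e^\Delta m-f\|_1.
\end{equation*}
Theorem~\ref{thm:leak} is therefore an instance of the familiar principle that a plug-in rule loses at most the $\ell_1$ error of its scores (cf.~\cite[Theorem~2.2]{dgl}), the scores here being $e^\Delta m$.

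Although \eqref{eq:mass} may look wasteful, no better bound in terms of $\Delta$ and $\mathcal{L}$ alone is possible in the range where the right-hand side is below one.

\begin{proposition}\label{prop:tight}
Let $D,L\geq0$ with $D+L<\ln2$. Over binary problems with $\Delta=D$ and $\mathcal{L}=L$, the supremum of $\Err(\hnml;x,z^n)-\Err(\hmap;x)$ is $e^{D+L}-1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\subsection{PAC learning of well-specified models}

Suppose now that $f=p_{\bm\theta_0}$ for some $\bm\theta_0\in\Theta$, and that an estimator $\hat\theta:\mathcal{Z}^n\to\Theta$ satisfies $\hat\theta(Z^n)\to\bm\theta_0$ in probability. Call $\bm\phi$ \emph{$\rho$-local} if every point of $\supp(\bm\phi|z^n)$ lies within distance $\rho$ of $\hat\theta(z^n)$. One example is the choice made in Ref.~\cite{rmg}, namely $\hat\theta(z^n)$ plus noise uniform on a ball of radius $\rho$ (with any value outside $\Theta$ replaced by $\hat\theta(z^n)$). Another is the plug-in choice $\bm\phi=\hat\theta(z^n)$.

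Theorem~2 of Ref.~\cite{rmg} asserts that some $\bm\phi$ attains the guarantee below, provided that $\bm\theta_0$ is an interior point and the Fisher matrix is well-defined on $\Theta$. The latter condition presupposes that $p_{\bm\theta}(y|x)$ is differentiable, and hence continuous, in $\bm\theta$. The following statement therefore contains theirs.

\begin{theorem}\label{thm:pac}
In the setting above, fix $x\in\mathcal{X}$ and let $\bm\theta\mapsto p_{\bm\theta}(y|x)$ be continuous at $\bm\theta_0$ for each $y$. Given $\epsilon,\delta>0$, there are $\rho>0$ and $n_0$ with the following property. For each $n\geq n_0$ there is a set $B\subseteq\mathcal{Z}^n$ with $\mathbb{P}\{Z^n\in B\}\geq1-\delta$ such that
\begin{equation*}
\Err(\hnml;x,z^n)\leq\Err(\hmap;x)+\epsilon
\end{equation*}
for all $z^n\in B$ and all $\rho$-local $\bm\phi$.
\end{theorem}

\begin{proof}
For $\rho>0$, put $B\coloneqq\{z^n:\|\hat\theta(z^n)-\bm\theta_0\|\leq\rho\}$ and
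\begin{equation*}
\omega_\rho(x)\coloneqq\sup_{\bm\theta\in\Theta:\,\|\bm\theta-\bm\theta_0\|\leq2\rho}\ \max_y\big|p_{\bm\theta}(y|x)-f(y|x)\big|.
\end{equation*}
If $z^n\in B$ and $\bm\phi$ is $\rho$-local, then $S$ lies within $2\rho$ of $\bm\theta_0$, so $|m-f|\leq\omega_\rho(x)$. Thus $g\coloneqq m+\omega_\rho(x)\geq f$. The NML label $b$ again maximises $g$, and as in \eqref{eq:opt},
\begin{equation}\label{eq:omega}
\max_y f(y)-f(b)\leq g(b)-f(b)\leq2\omega_\rho(x).
\end{equation}
Continuity provides $\rho>0$ with $2\omega_\rho(x)\leq\epsilon$. Consistency then gives $\mathbb{P}\{Z^n\in B\}\geq1-\delta$ for all large $n$.
\end{proof}

The set $B$ depends on $x$ only through the choice of $\rho$, so the bound can be averaged over the test point. This gives \cite[Corollary~1]{rmg}.

\begin{corollary}[Heuristic PAC learning]\label{cor:pac}
If $p_{\bm\theta}(y|x)$ is continuous in $\bm\theta\in\Theta$ for all $x$ and $y$, then Theorem~\ref{thm:pac} also holds with its inequality replaced by
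\begin{equation*}
\mathbb{E}\{\Err(\hnml;X,z^n)\}\leq\mathbb{E}\{\Err(\hmap;X)\}+\epsilon.
\end{equation*}
\end{corollary}

\begin{proof}
By continuity, the suprema defining $m$ and $\omega_\rho$ can be taken over countable dense subsets, so they are measurable in $x$. We have $0\leq\omega_\rho\leq1$, and $\omega_\rho\to0$ pointwise as $\rho\to0$. Dominated convergence provides $\rho>0$ with $2\,\mathbb{E}\{\omega_\rho(X)\}\leq\epsilon$. Average \eqref{eq:omega} over $X$, and choose $n_0$ by consistency as before.
\end{proof}

As in Ref.~\cite{rmg}, $n_0$ may depend on the distribution of the data. No moments of the Fisher matrix are needed. The corollary also covers the plug-in hypothesis, to which the redundancy argument does not directly apply~\cite[Appendix~E]{rmg}. The obstacle identified there is the unbounded derivative of the logarithm, and no logarithm occurs in \eqref{eq:omega}.

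Finally, the original proof contains an explicit estimate~\cite[Appendix~C]{rmg}: if $S$ is a ball of radius $\rho$ that contains $\bm\theta_0$, the gap is at most $2K\rho\sqrt{\sigma}$. Here $\sigma$ is the supremum over $\bm\theta\in S$ of the largest eigenvalue of the Fisher matrix
\begin{equation*}
I(\bm\theta|x)=\sum_y p_{\bm\theta}(y|x)\,\nabla\ln p_{\bm\theta}(y|x)\,\nabla\ln p_{\bm\theta}(y|x)^{\top}.
\end{equation*}
The optimism step recovers this estimate without the factor $2K$.

\begin{proposition}\label{prop:fisher}
Let $S$ be a ball of radius $\rho>0$ containing $\bm\theta_0$, on which each $p_{\bm\theta}(y|x)$ is positive and differentiable in $\bm\theta$. Then
\begin{equation*}
\Err(\hnml;x,z^n)-\Err(\hmap;x)\leq\rho\sqrt{\sigma}.
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fisher}.
\end{proof}

\section{Conclusion}\label{sec:conc}

The NML classifier maximises the envelope of its sub-model, and its decision is unchanged when the envelope is rescaled or shifted so as to lie above the true distribution. Rescaling gives the leakage bound of Rosas, Mediano and Gastpar, with the leakage entering through the total mass of the envelope. Shifting gives their PAC guarantee. Neither argument requires the coding properties of NML or any information geometry.

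\appendices

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
The upper bound is Theorem~\ref{thm:leak}. For the lower bound, write $Z=e^L\in[1,2)$ and take $0<\eta<1-Z/2$. Let $p_\theta(c_1)=\theta$ and $p_\theta(c_2)=1-\theta$, and let $S=\{l,u\}$ with
\begin{equation*}
l=1-Z/2-\eta,\qquad u=Z/2-\eta,
\end{equation*}
so that $0<l\leq u<1$. Then $m(c_1)=Z/2-\eta$ and $m(c_2)=Z/2+\eta$. Hence $\mathcal{L}=L$, and the NML label is $c_2$.

Define $f$ by $f(c_1)=e^Du$, which is less than one because $e^DZ<2$. Every $\theta\in S$ has $f(c_1)/p_\theta(c_1)\geq e^D$. Equality holds at $\theta=u$, where also $f(c_2)/p_u(c_2)\leq1$, so $\Delta=D$. The difference of error probabilities is at least
\begin{equation*}
f(c_1)-f(c_2)=e^{D+L}-1-2\eta e^D,
\end{equation*}
and the claim follows by letting $\eta\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fisher}}\label{app:fisher}

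\begin{proof}
Since $\bm\theta_0\in S$ we have $m\geq f$, so \eqref{eq:opt} holds with $g=m$. It remains to bound $m(b)-f(b)$, where $b$ is the NML label.

Fix $\bm\theta\in S$ and a unit vector $\bm v$, and let $s(y)=\bm v^{\top}\nabla\ln p_{\bm\theta}(y)$. For $Y\sim p_{\bm\theta}$, differentiating $\sum_y p_{\bm\theta}(y)=1$ gives $\mathbb{E}\{s(Y)\}=0$, while $\mathbb{E}\{s(Y)^2\}=\bm v^{\top}I(\bm\theta|x)\bm v\leq\sigma$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\bm v^{\top}\nabla p_{\bm\theta}(b)=\mathbb{E}\big\{\big(\mathbf{1}\{Y=b\}-\tfrac12\big)s(Y)\big\}\leq\tfrac12\sqrt{\sigma}.
\end{equation*}
Each $\bm\theta\in S$ is joined to $\bm\theta_0$ by a segment in $S$ of length at most $2\rho$, so the mean value theorem gives $p_{\bm\theta}(b)-f(b)\leq\rho\sqrt{\sigma}$. Taking the supremum over $S$ completes the proof.
\end{proof}

\begin{thebibliography}{11}

\bibitem{shtarkov}
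Y.~M. Shtar'kov, ``Universal sequential coding of single messages,'' \emph{Problemy Peredachi Informatsii}, vol.~23, no.~3, pp.~3--17, 1987.

\bibitem{rissanen}
J.~Rissanen, ``Fisher information and stochastic complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~40--47, 1996.

\bibitem{issa}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1625--1657, 2020.

\bibitem{fogel}
Y.~Fogel and M.~Feder, ``Universal learning of individual data,'' in \emph{Proc. IEEE Int. Symp. Information Theory (ISIT)}, 2019.

\bibitem{rmg}
F.~E. Rosas, P.~A.~M. Mediano, and M.~Gastpar, ``Learning, compression, and leakage: Minimising classification error via meta-universal compression principles,'' in \emph{Proc. 2020 IEEE Information Theory Workshop (ITW)}, 2021, arXiv:2010.07382.

\bibitem{troffaes}
M.~C.~M. Troffaes, ``Decision making under uncertainty using imprecise probabilities,'' \emph{Int. J. Approx. Reason.}, vol.~45, no.~1, pp.~17--29, 2007.

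\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.

\bibitem{russo}
D.~Russo and B.~Van~Roy, ``Learning to optimize via posterior sampling,'' \emph{Math. Oper. Res.}, vol.~39, no.~4, pp.~1221--1243, 2014.

\bibitem{foster}
D.~J. Foster and A.~Rakhlin, ``Foundations of reinforcement learning and interactive decision making,'' arXiv:2312.16730.

\bibitem{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{audibert}
J.-Y. Audibert and A.~B. Tsybakov, ``Fast learning rates for plug-in classifiers,'' \emph{Ann. Statist.}, vol.~35, no.~2, pp.~608--633, 2007.

\end{thebibliography}

\end{document}
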